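# The minimax rate for estimating the axes of a biconvex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar set is θ-biconvex when it has convex intersection with every line of inclination θ or θ+π/2. Cholaquidis and Cuevas estimate an unknown biconvexity angle by minimizing the area of the rectilinear convex hull of a sample, and they prove consistency. We determine how far this can be improved. We observe $n$ uniform points on a compact, connected, biconvex set $S$ that lies in a fixed disc and has area at least one. No thickness condition is imposed. The loss of an angle θ is the distance in measure from $S$ to the class of θ-biconvex hulls. We prove that the minimax risk has exact order $n^{-7/12}$, while the minimum-area angle has maximal risk of order $n^{-1/2}$. We also give L-shaped hexagons, depending on $n$, on which the minimum-area hull has Hausdorff error at least of order $n^{-1/4}$ with probability at least one half.

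## 1 Introduction

Call $S\subset\mathbb R^2$ **θ-biconvex** if its intersection with each line of inclination $\theta$ or $\theta+\pi/2$ is convex. Such a $\theta$ is a **biconvexity angle** of $S$, and $S$ is **biconvex** if it has one. The associated hull $\mathbb B_\theta$ comes from computational geometry; see Ottmann et al. (1984). Bae et al. (2009) and Alegría et al. (2021) give algorithms for finding the orientation in which the hull of a finite set has least area.

### 1.1 The problem of unknown axes

Cholaquidis and Cuevas (2020) estimate a biconvex set by the hull $\mathbb B_\theta(\mathcal X_n)$ of a sample $\mathcal X_n$. Under regularity conditions and with $\theta$ known, they obtain the rate $(\log n/n)^{1/2}$, both in measure and in the Hausdorff metric. For unknown $\theta$ they propose

$$\hat\theta_n\in\operatorname{argmin}_\theta\ \mu(\mathbb B_\theta(\mathcal X_n)),\tag{1}$$

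where $\mu$ denotes area. Their Theorems 6 and 7 prove consistency of this angle and consistency in measure of the resulting hull. We know of no rate or lower bound for the angle in the literature.

With known axes, the problem is close to that of estimating a monotone boundary. The optimal rates there are $n^{-1/2}$ in measure and $(\log n/n)^{1/2}$ in the Hausdorff metric (Korostelev et al., 1995a,b). Faster rates are known for functionals of a boundary curve and for testing a given curve; see Reiß and Selk (2017) and Reiß and Wahl (2019). In these models the support lies on one side of a graph in known coordinates. A biconvex set may instead have long thin parts, and our lower bound exploits them.

A set can have many biconvexity angles, so we judge an angle by the error it forces:

$$D_S(\theta)=\inf\{\mu(S\triangle \mathbb B_\theta(A)):\ A\subset\mathbb R^2\text{ bounded}\}.$$

This is the bias of the model "$S$ is θ-biconvex". No θ-biconvex hull, and no compact connected θ-biconvex set, approximates $S$ with smaller error. It is the analogue of the distance to a property used in property testing; see, e.g., Berman et al. (2019).

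### 1.2 Outline and main results

Let $\mathcal S$ be the class of compact, connected, biconvex sets $S\subset B(0,5)$ with $\mu(S)\ge1$. Let $\mathcal X_n$ consist of $n$ independent uniform points on $S$. Our main result is that, for large $n$,

$$c\,n^{-7/12}\le\inf_{\theta_n}\ \sup_{S\in\mathcal S}\ \mathbb E\,D_S(\theta_n)\le C\,n^{-7/12},$$

where the infimum is over all estimators, possibly randomized.

Section 2 fixes notation, and Section 3 contains the geometry.

Section 4 proves the lower bound (Theorem 1) and the upper bound (Theorem 2). The lower bound holds already for simple polygons. It also shows that no estimator is uniformly consistent over $\mathcal S$ in angular distance, which is a second reason for using $D_S$.

Section 5 shows that (1) has maximal risk of order $n^{-1/2}$, and that its hull can have Hausdorff error at least of order $n^{-1/4}$ (Theorem 3).

## 2 Notation and definitions

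We write $B(x,r)$ for a closed disc, $B(A,r)=\bigcup_{x\in A}B(x,r)$, and $d_H$ for the Hausdorff distance. The letters $c,C$ denote positive absolute constants that may change from line to line. The sample size exceeds an absolute constant. Biconvexity angles are taken modulo $\pi/2$.

*Quadrants and hulls.* For $i=1,\dots,4$, the θ-quadrant $Q_{i,\theta}(z)$ is the open cone with vertex $z$ and directions in $(\theta+(i-1)\pi/2,\ \theta+i\pi/2)$. The hull $\mathbb B_\theta(A)$ is the complement of the union of all θ-quadrants that miss $A$. If $z\in Q_{i,\theta}(y)$, then $Q_{i,\theta}(z)\subset Q_{i,\theta}(y)$. Hence

$$\text{if all four }Q_{i,\theta}(z)\text{ meet }\mathbb B_\theta(A),\text{ then }z\in\mathbb B_\theta(A).\tag{2}$$

For a finite set $P$, let $G(P)$ be the set of vertices of quadrants, of any orientation, that miss $P$.

*Perturbations.* If $S$ and $S'$ have area at least one, then $|D_S-D_{S'}|\le\mu(S\triangle S')$. The laws of the two samples differ by at most $n\mu(S\triangle S')$ in total variation.

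*Scales and nets.* Put

$$\varepsilon=n^{-7/12},\quad \rho=n^{-2/5},\quad h=n^{-1/2}\log n,\quad L=\lceil\log_2n\rceil,\quad \delta=C_0\frac{\log n}n.$$

**Definition 1.** A finite set $P\subset S$ is a **net** if it meets every quadrant, open half-plane and disc $Q$ with $\mu(S\cap Q)\ge\delta$.

For a class of VC dimension $d$, the probability that $N\ge 8/p$ independent points miss some member of probability at least $p$ is at most $C_dN^d2^{-pN/2}$ (Blumer et al., 1989). We can therefore fix $C_0$ so that, for $S\in\mathcal S$ and $n/24\le N\le n$, a sample of $N$ uniform points is a net with probability at least $1-1/n$.

*A kernel.* Let $\phi_\theta(x)\in[0,\pi/4]$ be the angle between $x$ and the nearest θ-axis. Define

$$w(r)=\frac{\mathbf 1\{r\le\rho\}}{(r+\varepsilon)\log(2+r/\varepsilon)},\qquad k_\theta(x)=w(\|x\|)\sum_{l=0}^L\mathbf 1\{\phi_\theta(x)\le2^{-l}\}.$$

The sum is at most $1+\log_2(1/\phi_\theta(x))$. Direct integration gives

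$$\int_0^\infty w(r)^2r\,dr\le C,\quad \int_{n^{-1/2}}^\infty w(r)^2r\,dr\le\frac C{\log n},\quad \|k_\theta\|_2\le C,\quad\|k_\theta\|_1\le C\rho.\tag{3}$$

## 3 Some geometric properties

Part (a) of the first lemma is essentially contained in Theorems 1 and 2 of Cholaquidis and Cuevas (2020).

**Lemma 1.** *Let $S\in\mathcal S$ be $\theta_0$-biconvex.*

*(a) Every $z\notin\operatorname{int}S$ is the vertex of a $\theta_0$-quadrant that misses $S$. Moreover $\mathbb B_{\theta_0}(S)=S$, so $D_S(\theta_0)=0$.*

*(b) For all $x$ and $0<r\le R$, we have $\mu(B(\partial S,r)\cap B(x,R))\le CrR$.*

*(c) If $P$ is $\mathcal X_n$, or a Poisson process on $S$ of constant intensity at least $cn$, then $\mathbb E\mu(S\cap G(P))\le Cn^{-1/2}$.*

*Proof.* Use the $\theta_0$-axes.

(a) If $z\notin S$, then one horizontal ray and one vertical ray from $z$ miss $S$. Their union separates the plane, and the connected set $S$ lies on one side. In either case a closed quadrant at $z$ misses $S$. By compactness, so does a slightly shifted open quadrant containing $z$. For $z\in\partial S$, take a limit of points outside $S$.

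(b) Consider the boundary points $z$ for which $Q_{1,\theta_0}(z)$ misses $S$. In a grid of half-open squares of side $r$, they occupy at most one square on each ascending diagonal. Only $O(R/r)$ diagonals meet $B(x,2R)$. The other three quadrants are treated in the same way.

(c) Every quadrant at $z$ contains one of eight fixed open cones at $z$ of opening $\pi/4$. Thus $\mathbb P(z\in G(P))\le8\exp(-cn\,d(z,\partial S)^2)$ for $z\in S$. Integrate this bound using (b). ∎

### 3.1 Random shapes that pairs of points cannot distinguish

A **diamond** of radius $r$ is a translate of $\{(x,y):|x|+7|y|\le r\}$. It splits into $q^2$ diamonds of radius $r/q$. We index them by $(a,b)\in\{1,\dots,q\}^2$, so that their centres, relative to the original centre, are

$$\frac rq\Big(a-b,\ \frac{a+b-q-1}{7}\Big).$$

Reflection in the vertical axis exchanges $a$ and $b$.

For $q=20$, call the pieces **pixels** and denote them by $p_{a,b}$. A **bead** is a union of pixels. A **block** is a bead whose index set is a product of two intervals, so it is a parallelogram with sides of slopes $\pm1/7$. We need two further beads.

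- The **flat pair** is $p_{1,17}\cup p_{20,1}$. The segment from the right vertex of the first pixel to the left vertex of the second has slope $1/77$.
- The **steep pair** is $p_{1,1}\cup p_{20,17}$. The corresponding segment has slope $5$, and the two centres differ by a multiple of $(3,5)$.

**Proposition 1.** *There is a list $\mathcal L^+$ of 24 beads, consisting of the steep pair, the flat pair, two empty beads and 20 blocks, with the following property. Let $\mathcal L^-$ be its reflection. Any two pixels, equal or not, lie together in the same number of members of $\mathcal L^+$ as of $\mathcal L^-$.*

*Proof.* For $e\in\{0,1\}^4$, let $R_e$ be the block with indices $[1+e_1,20-e_2]\times[1+e_3,17-e_4]$, and put $|e|=\sum e_i$. By inclusion–exclusion,

$$\sum_e(-1)^{|e|}\mathbf 1\{p,p'\subset R_e\}$$

equals $1$ if the pixels $p,p'$ lie in $R_0$ and each side of $R_0$ is touched by one of them. Otherwise it equals $0$. So it is the indicator that $\{p,p'\}$ is the flat pair or the steep pair.

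Let $\mathcal L$ consist of the two pairs, two empty beads and the eight $R_e$ with $|e|$ odd. Let $\mathcal L'$ consist of the four corner pixels of $R_0$ and the eight $R_e$ with $|e|$ even. By the identity above, these lists give the same counts, also when $p=p'$. Take for $\mathcal L^+$ the list $\mathcal L$ followed by the reflection of $\mathcal L'$. ∎

### 3.2 What a wrong angle looks like

The next result says that if $D_S(\theta)$ is large, then many points outside $S$ see part of $S$ in all four θ-quadrants. Given a net $P$, put

$$I_\theta(z)=\{i:\ Q_{i,\theta}(z)\cap P=\emptyset\},\qquad m_i(z)=\int_{S\cap Q_{i,\theta}(z)}k_\theta(y-z)\,dy.$$

The proof uses penalized approximations of $S$, in the spirit of the excess mass method (Polonik, 1995).

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $S\in\mathcal S$, let $P$ be a net, and suppose that $D_S(\theta)\ge C_1\varepsilon$. Then there are $u\in[(\log n)^{-4},1]$ and a bounded Borel set $Z\subset S^c$ such that*

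$$u^2\mu(Z)\ge cD_S(\theta),$$

*and every $z\in Z$ satisfies $|I_\theta(z)|\le2$ and $m_i(z)\ge u\varepsilon$ for all $i\in I_\theta(z)$.*

*Proof.* Use the θ-axes, and let $R$ be the bounding rectangle of $P$. Then $\mu(S\setminus R)\le4\delta$, so the sides of $R$ lie between $1/20$ and $10$.

*Step 1: approximation on nested grids.* Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $t_j=2^j\varepsilon/(j+3)^2$ for $0\le j\le J$. The $t_j$ increase and are less than one. At level $j$, partition $R$ into cells by cutting each side into $2^{\lceil\log_2(1/t_j)\rceil}$ equal intervals, all half-open except the last. The cells have sides between $ct_j$ and $Ct_j$.

A *corner* is the union of all cells weakly north-east of a given cell, or the analogous union in one of the other three diagonal directions. A set is *$j$-admissible* if it is obtained from $R$ by removing level-$j$ corners that miss $P$. Every $(j+1)$-admissible set is $j$-admissible. Up to a null set, every admissible set is the complement of a union of θ-quadrants, and so is a hull.

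Let $T_j$ minimize

$$\Phi_j(T)=\mu((S\cap R)\setminus T)+2^{-j}\mu(T\setminus S)$$

over $j$-admissible sets. Then $\Phi_J(T_J)\le\Phi_J(R)\le C\varepsilon$, and

$$\Phi_{j-1}(T_{j-1})\le\Phi_{j-1}(T_j)=\Phi_j(T_j)+2^{-j}\mu(T_j\setminus S).$$

Therefore

$$D_S(\theta)\le4\delta+\Phi_0(T_0)\le C\varepsilon+\sum_{j=1}^J2^{-j}\mu(T_j\setminus S).$$

Call a cell of $T_j$ *inner* if its four diagonal neighbours belong to $T_j$. Every other cell of $T_j$ touches $\partial R$ or one of the four monotone staircases that bound the removed corners. These cells have total area at most $Ct_j$, and $\sum_j2^{-j}t_j\le C\varepsilon$.

Let $Z_j$ be the part of the inner cells lying outside $S$. If $C_1$ is large, we get $\sum_{j\ge1}2^{-j}\mu(Z_j)\ge D_S(\theta)/2$. Since $\sum j^62^{-j}<\infty$, some $j\ge1$ satisfies

$$\mu(Z_j)\ge cj^6D_S(\theta).\tag{4}$$

Let $Z$ be $Z_j$ without the null set of points that share a coordinate with a point of $P$. Each $z\in Z$ is interior to $R$, so two adjacent quadrants at $z$ cannot both miss $P$. Thus $|I_\theta(z)|\le2$.

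*Step 2: the shape of $T_j$ in an empty quadrant.* Fix $z\in Z$ and $i\in I_\theta(z)$, say $i=1$. Give the cell of $z$ the index $(0,0)$. The corner $\Gamma$ formed by the cells $(a,b)$ with $a,b\ge1$ lies in $Q_{1,\theta}(z)$, so it misses $P$. Let $\Lambda=\Gamma\cap T_j$, and let $N\ge1$ be its number of cells.

Suppose that $(a,b)$ belongs to $\Lambda$, and that $1\le a'\le a$ and $1\le b'\le b$. We claim that no removed corner contains $(a',b')$.

- A north-east corner containing it would contain $(a,b)$.
- A south-west corner containing it would contain $(0,0)$.
- A north-west corner containing it would, together with $\Gamma$, cover the top row of cells. That row meets $P$.
- A south-east corner is excluded in the same way by the last column.

Hence $(a',b')$ belongs to $\Lambda$. In particular, $ab\le N$ for every cell of $\Lambda$.

The set $T_j\setminus\Gamma$ is admissible, so minimality gives $\mu(S\cap\Lambda)\ge2^{-j}\mu(\Lambda\setminus S)$. As $P$ is a net,

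$$\delta>\mu(S\cap\Lambda)\ge c2^{-j}Nt_j^2.\tag{5}$$

It follows that $Nt_j\le C\delta j^2/\varepsilon=o(\rho)$, and that $N\le n$.

*Step 3: the kernel on $\Lambda$.* Let $y$ lie in a cell $(a,b)$ of $\Lambda$, say with $a\ge b$. Then $\|y-z\|\le Cat_j\le\rho$ and $\phi_\theta(y-z)\le Cb/a$. Since $\varepsilon/9\le t_j\le2^j\varepsilon$,

$$k_\theta(y-z)\ge\frac{c\log(2a/b)}{j\,a\,t_j\log(2a)}\ge\frac c{j\,ab\,t_j}\ge\frac c{jNt_j}.$$

The middle inequality uses $\log(2a)=\log(2a/b)+\log b\le Cb\log(2a/b)$. With (5), we obtain $m_1(z)\ge c2^{-j}t_j/j\ge c\varepsilon j^{-3}$. Take $u=cj^{-3}$ and apply (4). ∎

## 4 Statistical estimation of the biconvexity angle

### 4.1 A lower bound for all estimators

We use two priors with matching moments, a method familiar from Lepski et al. (1999). The matching is supplied by Proposition 1.

**Theorem 1.** *For every large $n$ and every estimator $\theta_n$, possibly randomized, there is a simple polygon $S\in\mathcal S$ for which the following holds with probability at least $1/3$:*

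$$D_S(\theta)\ge cn^{-7/12}\quad\text{for all }\theta\text{ within one degree of }\theta_n.$$

*In particular $\mathbb ED_S(\theta_n)\ge cn^{-7/12}$, and with probability at least $1/3$ no biconvexity angle of $S$ is within one degree of $\theta_n$.*

*Proof.* Put $K=\lceil n^{1/2}\rceil$ and $M=\lceil3n^{1/12}\rceil$, so that $1/(KM)$ is of order $\varepsilon$.

*Step 1: two random sets $S^+$ and $S^-$.* Start with the two triangles $\{1\le|x|\le4,\ 7|y|\le|x|-1\}$, of total area $18/7$. Between them place $K$ diamonds of radius $1/K$, vertex to vertex along $[-1,1]\times\{0\}$. Call these diamonds *slots*.

Split each slot into $(2M)^2$ small diamonds. For $r=1,\dots,M$, row $r$ is the horizontal chain of the $M$ small diamonds with indices $(a,M+r-a)$, $1\le a\le M$.

Fill the slots independently. With probability $1/2$, include the whole slot. Otherwise include a *string*: choose a row uniformly, and put an independent uniform member of $\mathcal L^\pm$ in each of its diamonds.

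Finally, join the rightmost point of each piece to the leftmost point of the next by a segment. The two pixels of a pair count as separate pieces.

The relation $x'-x\ge7|y'-y|$ between $(x,y)$ and $(x',y')$ is transitive. It places every point of a diamond between the left and right vertices. So all joining segments, except those within steep pairs, have slopes in $[-1/7,1/7]$. Thus

$$S^+=\{(x,y):\ |x|\le4,\ f(x)\le y\le g(x)\},$$

where $f\le g$ are continuous and piecewise linear, with slopes in $[-1/7,5]$.

Both $y-f(x)$ and $y-g(x)$ are monotone along lines of slope $6$ or $-1/6$. Hence $S^+\in\mathcal S$, with biconvexity angle $\arctan6$. The reflected argument gives $S^-\in\mathcal S$.

Replacing $g$ by $g+n^{-2}$ produces simple polygons in $\mathcal S$. This changes the loss by at most $8n^{-2}$ and the sample law by at most $8/n$. We may therefore work with $S^\pm$.

*Step 2: the losses.* The number of steep pairs in $S^+$ has mean $KM/48$ and variance at most $KM^2$. With probability tending to one it is at least $KM/96$. Assume that this is so, and let $\theta\in[-1^\circ,46^\circ]$.

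For each steep pair, take three discs of radius $c/(KM)$. The discs $U_1$ and $U_3$ are centred at the centres of the upper and lower pixels, and $U_0$ is centred at their midpoint. For small $c$, the discs $U_1,U_3$ lie in $S^+$, and $U_0$ meets $S^+$ in a null set. Discs from different pairs are disjoint. The fixed discs $U_2=B((-3,1/7),1/20)$ and $U_4=-U_2$ also lie in $S^+$.

Seen from any $z\in U_0$, the disc $U_1$ lies in the directions $(55^\circ,65^\circ)$ and $U_2$ in the directions $(174^\circ,179^\circ)$. The discs $U_3$ and $U_4$ lie in the opposite ranges. Hence $U_i\subset Q_{i,\theta}(z)$ for $i=1,\dots,4$.

By (2), a θ-hull either misses one of $U_1,\dots,U_4$ or contains $U_0$. Missing $U_2$ or $U_4$ costs a constant area. Otherwise each steep pair costs at least $c/(KM)^2$. Thus

$$D_{S^+}(\theta)\ge c/(KM)\quad\text{for all }\theta\in[-1^\circ,46^\circ].\tag{6}$$

Likewise, with probability tending to one, $S^-$ satisfies this bound on $[44^\circ,91^\circ]$.

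*Step 3: the observations.* Suppose first that we observe a Poisson process of intensity $n$ on $S^\pm$. Fix a slot $\Diamond$, and note that $n\mu(\Diamond)\le1$. Relative to the process $\Pi$ on the whole slot, the process on $A\subset\Diamond$ has density

$$\ell_A=e^{n\mu(\Diamond\setminus A)}\mathbf 1\{\Pi\subset A\},\qquad\text{and}\qquad\mathbb E\,\ell_A\ell_{A'}=e^{n\mu(\Diamond)}e^{-n\mu(A\cup A')}.$$

Let $\ell^\pm$ be the average of $\ell_A$ over strings from $\mathcal L^\pm$. Expand $\mathbb E(\ell^+-\ell^-)^2$ as an average over two independent strings $A,A'$. If their rows differ, the law of $\mu(A\cup A')$ does not depend on the lists used, so these terms cancel. The rows agree with probability $1/M$. Therefore

$$\mathbb E(\ell^+-\ell^-)^2=\frac{e^{n\mu(\Diamond)}}M\big(b_{++}^M-b_{+-}^M-b_{-+}^M+b_{--}^M\big).$$

Here $b_{\sigma\sigma'}=\mathbb Ee^{-n\mu(\beta\cup\beta')}$, for independent uniform beads $\beta\in\mathcal L^\sigma$ and $\beta'\in\mathcal L^{\sigma'}$ in one small diamond.

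Given $\beta$, the variable $n\mu(\beta\cup\beta')$ lies in $[0,M^{-2}]$ and is affine in the pixel indicators of $\beta'$. By Proposition 1, its first two moments do not depend on $\sigma'$. Taylor's formula gives $|b_{\sigma+}-b_{\sigma-}|\le M^{-6}/3$. Consequently $\mathbb E(\ell^+-\ell^-)^2\le2M^{-6}$.

The mixture densities in one slot are $(1+\ell^\pm)/2\ge1/2$, so their $\chi^2$ divergence is at most $M^{-6}$. By independence, the divergence between the full mixtures is at most $e^{K/M^6}-1\le e^{2/729}-1$. Their total variation distance is thus less than $1/10$.

The process has at least $n$ points except with exponentially small probability. Selecting $n$ of them at random gives a uniform sample. Hence the two mixture laws $\mathbb P^\pm$ of $\mathcal X_n$ are within $1/10+o(1)$ in total variation. Taking $\theta_n\in[0^\circ,90^\circ)$, we obtain

$$\mathbb P^+(\theta_n\le45^\circ)+\mathbb P^-(\theta_n>45^\circ)\ge9/10-o(1).$$

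One of these probabilities is at least $9/20-o(1)$. By (6) and its reflection, some set in the support of the corresponding prior has the required property. ∎

**Remark 1.** Informally, the priors differ only through triples of sample points at distance of order $\varepsilon$. The strings contain about $n^3\varepsilon^5$ such triples. The full slots contain about $n^{5/2}\varepsilon^4$, and so create fluctuations of size $n^{5/4}\varepsilon^2$. Signal and fluctuations balance at $\varepsilon=n^{-7/12}$.

### 4.2 An estimator that attains the bound

The criterion below is an integral minus a normalized sum over sample points. Reiß and Selk (2017) and Reiß and Wahl (2019) use this kind of compensation to estimate functionals of a boundary. Here the integrand is chosen to detect the set $Z$ of Proposition 2.

**Splitting.** Divide the sample into six groups $\Pi_0,\dots,\Pi_5$, whose sizes are independent Poisson variables of mean $n/12$. Discard the remaining points. If the sizes add up to more than $n$, or $\Pi_0$ is empty, return the angle $0$.

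**Weights.** Define $G=G(\Pi_0)$, and define $I_\theta(z)$ using $P=\Pi_0$. With empty products equal to one, put

$$g_{i,\theta}(z)=\frac1{n\varepsilon}\sum_{y\in\Pi_i\cap Q_{i,\theta}(z)}k_\theta(y-z),\qquad F_\theta(z)=\mathbf 1\{z\in G,\ |I_\theta(z)|\le2\}\prod_{i\in I_\theta(z)}g_{i,\theta}(z).$$

**Output.** Let $\hat\lambda=n/\big(12\mu(B(\Pi_0,h))\big)$, and let $\Theta$ consist of $n^2$ equally spaced angles modulo $\pi/2$. Return the first minimizer $\tilde\theta_n$ over $\Theta$ of

$$W(\theta)=\int F_\theta\,d\mu-\frac1{\hat\lambda}\sum_{z\in\Pi_5}F_\theta(z).$$

If $F_\theta(z)>0$, then all four θ-quadrants at $z$ contain sample points. In particular the integral is finite.

**Theorem 2.** *For all large $n$, $\ \sup_{S\in\mathcal S}\mathbb ED_S(\tilde\theta_n)\le Cn^{-7/12}$.*

*Proof.* The loss is at most $\mu(S)\le25\pi$, so events of probability $O(1/n)$ can be ignored. We make three reductions.

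- We may treat the $\Pi_i$ as independent Poisson processes on $S$ of intensity $\lambda=n/(12\mu(S))$, which is of order $n$.
- We may assume that $S$ has a biconvexity angle $\theta_0\in\Theta$. A rotation through $O(n^{-2})$ achieves this, and changes $S$ by area $O(n^{-2})$ by Lemma 1(b).
- We may assume that $\Pi_0$ is a net.

In Steps 1–3 we condition on $\Pi_0$. Put $A=S\cap G$ and $\alpha=\mu(A)$. By the net property, both $A$ and $S\triangle B(\Pi_0,h)$ lie in $B(\partial S,h)$. Lemma 1(b) then gives, for all $z$,

$$\alpha\le Ch,\qquad\mu(A\cap B(z,2\rho))\le C\rho h,\qquad|\hat\lambda^{-1}-\lambda^{-1}|\le Ch/n.\tag{7}$$

Write $V(\theta)=\int_{S^c}F_\theta\,d\mu$ and $\nu(f)=\lambda^{-1}\sum_{z\in\Pi_5}f(z)-\int_Sf\,d\mu$. Then

$$W(\theta)=V(\theta)-\nu(F_\theta)+(\lambda^{-1}-\hat\lambda^{-1})\sum_{z\in\Pi_5}F_\theta(z).\tag{8}$$

By Lemma 1(a), $V(\theta_0)=0$ and $S^c\subset G$.

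*Step 1: $V$ is large at every bad angle.* Suppose that $D_S(\theta)\ge C_1\varepsilon$, and take $u,Z$ from Proposition 2. For $z\in Z$ we have $\mathbb EF_\theta(z)\ge cu^2$, and

$$\xi(z):=\frac{F_\theta(z)}{\mathbb EF_\theta(z)}=\prod_{i\in I_\theta(z)}\frac1\lambda\sum_{y\in\Pi_i}f_{i,z}(y).$$

Here $f_{i,z}$ is a probability density on $S$ with $f_{i,z}(y)\le k_\theta(y-z)/(u\varepsilon)$. For $z,z'\in Z$, the Poisson covariance formula gives

$$\mathbb E\,\xi(z)\xi(z')\le\prod_{i\in I_\theta(z)}\Big(1+\frac1{\lambda u\varepsilon}\int f_{i,z}(y)k_\theta(y-z')\,dy\Big).$$

There are at most two factors. By Cauchy–Schwarz and (3), the integral of the right-hand side over $z'$ in a square of side $2\rho$ is at most

$$4\rho^2+\frac{2\|k_\theta\|_1}{\lambda u\varepsilon}+\frac{\|k_\theta\|_2^2}{(\lambda u\varepsilon)^2}\le C\rho^2,\tag{9}$$

because $(\lambda u\varepsilon)^{-1}\le Cn^{-5/12}\log^4n\le\rho$.

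Tile the plane with squares of side $2\rho$, and colour them by the parities of their two indices. One colour carries a part $Z'$ of $Z$ with $\mu(Z')\ge\mu(Z)/4\ge c\varepsilon$.

The integrals $Y_q$ of $\xi$ over the parts of $Z'$ in the squares $q$ of this colour are independent and nonnegative. They satisfy $\sum\mathbb EY_q=\mu(Z')$, and (9) gives $\sum\mathbb EY_q^2\le C\rho^2\mu(Z')$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, yields

$$\mathbb P\Big(\sum Y_q<\tfrac12\mu(Z')\Big)\le\exp(-c\mu(Z')/\rho^2)\le\exp(-cn^{13/60}).$$

Outside this event, $V(\theta)\ge cu^2\mu(Z)\ge cD_S(\theta)$. A union bound shows that, with probability at least $1-1/n$,

$$D_S(\theta)\le C_1\varepsilon+CV(\theta)\quad\text{for all }\theta\in\Theta.\tag{10}$$

*Step 2: envelopes for $F_\theta$.* Expand the sums over $l$ in the kernels. On $S$, this writes $F_\theta$ as a sum of terms

$$f_\theta(z)=\mathbf 1\{z\in A,\ I_\theta(z)=I\}\prod_{i\in I}\frac1{n\varepsilon}\sum_{y\in\Pi_i\cap Q_{i,\theta}(z)}w(\|y-z\|)\mathbf 1\{\phi_\theta(y-z)\le s_i\}.$$

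The terms are indexed by a set $I$ with $|I|\le2$ and numbers $s_i\in\{1,2^{-1},\dots,2^{-L}\}$, $i\in I$. Fix one term. Put $s=\min_i s_i$, with $s=1$ if $I$ is empty. Cut $[0,\pi/2)$ into $2/s$ equal intervals, and let $\Delta$ be one of them, with left endpoint $\theta_*$.

Seen from $z$, the set $\Pi_0$ leaves at most four angular gaps of size at least $\pi/2$. Their union $U(z)$ is covered, up to a null set, by eight quadrants that miss $\Pi_0$. Hence $\mu(S\cap U(z))\le8\delta$. For $z\in A$, define

$$H_i(y)=w(\|y-z\|)\,\mathbf 1\{y\in S\cap U(z),\ \phi_{\theta_*}(y-z)\le2s_i\},$$

$$\bar g_i(z)=\frac1{n\varepsilon}\sum_{y\in\Pi_i}H_i(y),\qquad\bar f(z)=\prod_{i\in I}\bar g_i(z).$$

Put $\bar f=0$ outside $A$. For fixed $z$ and $(y_i)_{i\in I}$, each indicator occurring in $f_\theta(z)$ has a bounded number of jumps as $\theta$ varies. So both the supremum and the total variation of $\theta\mapsto f_\theta(z)$ on $\Delta$ are at most $C\bar f(z)$.

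We have $H_i\le C/\varepsilon$, and $\int H_i^2\le Cs_i$ by (3). To bound $\int H_i$, split the integral at distance $n^{-1/2}$ from $z$ and apply Cauchy–Schwarz to the outer part:

$$\int H_i\le Cs_in^{-1/2}+(8\delta)^{1/2}(Cs_i/\log n)^{1/2}\le C(s_i/n)^{1/2}.$$

The $p$th cumulant of $\sum_{y\in\Pi_i}H_i(y)$ is $\lambda\int H_i^p$. It follows that $\mathbb E\bar g_i^2\le Cs_in^{1/6}$ and $\mathbb E\bar g_i^4\le Cs_in^{1/2}$. By independence,

$$\mathbb E\bar f(z)^2\le Csn^{1/3},\qquad\mathbb E\bar f(z)^4\le Csn.\tag{11}$$

Let $\Sigma=\sum_{z\in\Pi_5}\bar f(z)^2$. The values $\bar f(z)$ and $\bar f(z')$ are independent when $\|z-z'\|>2\rho$. For closer pairs we use Cauchy–Schwarz. By (7) and (11),

$$\begin{aligned}\mathbb E\Sigma^2&=\lambda\int_A\mathbb E\bar f^4+\lambda^2\int_A\int_A\mathbb E\big[\bar f(z)^2\bar f(z')^2\big]\,dz\,dz'\\&\le C\big(\alpha sn^2+\alpha^2s^2n^{8/3}+\alpha\rho hsn^3\big)\\&\le C\lambda^4\varepsilon^4\big(\alpha^2ns^2+sn^{-1/15}\log^2n\big).\end{aligned}\tag{12}$$

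*Step 3: the noise, uniformly in θ.* We claim that

$$\mathbb E\max_{\theta\in\Theta\cap\Delta}|\nu(f_\theta)|^4\le C\lambda^{-4}\,\mathbb E\Sigma^2.\tag{13}$$

Symmetrize with an independent copy $\Pi_5'$ of $\Pi_5$. It then suffices to bound the process $\sum_z\sigma_zf_\theta(z)$, where $z$ runs over $\Pi_5\cup\Pi_5'$ and the $\sigma_z$ are independent signs. Condition on all the points, and put $\Sigma'=\sum_z\bar f(z)^2$.

Let $v(\theta)$ be the sum over $z$ of $\bar f(z)$ times the variation of $f_\cdot(z)$ on $[\theta_*,\theta]$. Then $0\le v\le C\Sigma'$, and

$$d(\theta,\theta')^2:=\sum_z(f_\theta(z)-f_{\theta'}(z))^2\le C|v(\theta)-v(\theta')|.$$

So the metric $d$ has diameter at most $C\sqrt{\Sigma'}$ and covering numbers $N(r)\le1+C\Sigma'/r^2$.

Dudley's inequality bounds the $L^4$ norm of the largest increment of a $d$-sub-Gaussian process by $C\int_0^{\operatorname{diam}}\sqrt{\log(1+N(r))}\,dr$ (van der Vaart and Wellner, 1996, Section 2.2). Here this is at most $C\sqrt{\Sigma'}$. The same bound holds for the value of the process at a single angle. Since $\mathbb E\Sigma'^2\le4\mathbb E\Sigma^2$, this proves (13).

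Sum (13) over the $2/s$ intervals, use (12), and take fourth roots:

$$\mathbb E\max_\Theta|\nu(f_\theta)|\le C\varepsilon\big((\alpha\sqrt n)^{1/2}s^{1/4}+n^{-1/60}\log^{1/2}n\big).$$

At most $C(l+1)$ terms have $s=2^{-l}$, and $l\le L$. Summing over the terms gives

$$\mathbb E\max_\Theta|\nu(F_\theta)|\le C\varepsilon\big((\alpha\sqrt n)^{1/2}+1\big).$$

It remains to bound the last term of (8). The envelopes with all $s_i=1$ do not depend on $\Delta$. Their sum over $I$, multiplied by $(L+1)^2$, dominates every $F_\theta$ on $S$. By (7) and (11), the expected maximum modulus of that term is at most $C(h/n)L^2\lambda\alpha n^{1/6}=o(\varepsilon)$.

*Step 4: conclusion.* Average over the nets $\Pi_0$. Lemma 1(c) gives $\mathbb E(\alpha\sqrt n)^{1/2}\le C$, so

$$\mathbb E\Big[\mathbf 1\{\Pi_0\text{ is a net}\}\max_\Theta|W-V|\Big]\le C\varepsilon.$$

Since $W(\tilde\theta_n)\le W(\theta_0)$ and $V(\theta_0)=0$, we have $V(\tilde\theta_n)\le2\max_\Theta|W-V|$. Now apply (10). ∎

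**Remark 2.** The polygons in Theorem 1 have path-connected boundaries and are the closures of their interiors. These are the basic assumptions of Cholaquidis and Cuevas (2020). However, the polygons become thinner as $n$ grows. On subclasses with a uniform thickness condition, Theorem 2 still applies, but we do not claim that its rate is optimal.

## 5 An example: the minimum-area angle

A wrong orientation can reduce the area of the hull by cutting into $S$, and this can outweigh the area that it adds outside $S$. A square with a small notch shows the effect.

**Theorem 3.** *Let $\hat\theta_n$ satisfy (1). Put $t=n^{-1/4}/4$ and $S_n=[0,2]^2\setminus(2-t,2]^2$. For large $n$, a uniform sample on $S_n$ satisfies, with probability at least $1/2$,*

$$D_{S_n}(\hat\theta_n)\ge cn^{-1/2}\quad\text{and}\quad d_H\big(\mathbb B_{\hat\theta_n}(\mathcal X_n),S_n\big)\ge cn^{-1/4}.$$

*Moreover, $\sup_{S\in\mathcal S}\mathbb ED_S(\hat\theta_n)$ has exact order $n^{-1/2}$.*

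*Proof.* The set $S_n$ is $0$-biconvex and belongs to $\mathcal S$.

*Step 1: the angle $\pi/4$ loses area.* Inside $S_n$, place $\lceil\sqrt n\rceil$ non-overlapping right isosceles triangles, with hypotenuses of length $n^{-1/2}$ on the bottom side. Each has area $1/(4n)$.

The number of sample points in their union is binomial, with mean at most $\lceil\sqrt n\rceil/12$. So at least half of the triangles are empty, with probability tending to one. The interior of an empty triangle is outside $\mathbb B_{\pi/4}(\mathcal X_n)$, and this hull lies in $[0,2]^2$. Hence, with probability tending to one,

$$\mu(\mathbb B_{\pi/4}(\mathcal X_n))\le4-\tfrac18n^{-1/2}=\mu(S_n)-\tfrac1{16}n^{-1/2}.\tag{14}$$

*Step 2: angles near $0$ lose less.* Fix $\eta\in(0,1/10)$. Let $E$ be the set of $z\in S_n$ at which one of the four cones with directions $(\eta,\pi/2-\eta)+i\pi/2$ misses the sample. By (2), $S_n\setminus\mathbb B_\theta(\mathcal X_n)\subset E$ whenever $|\theta|\le\eta$.

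Put $r_0=n^{-1/3}=o(t)$. The points within $2r_0$ of a vertex have total area $O(n^{-2/3})$. For any other $z\in S_n$, the disc $B(z,r_0)$ meets at most one side. Put

$$d=\min(d(z,\partial S_n),r_0),\qquad r=\min(d/(2\eta),r_0).$$

Each of the four cones contains a sector of radius $r$ whose directions make angles between $\eta$ and $\eta+d/(2r)$ with that side. (If no side is met, use the horizontal direction.) This sector lies in $S_n$, since $r(\eta+d/(2r))\le d$, and it has area $rd/4$. Thus $\mathbb P(z\in E)\le4e^{-nrd/16}$. Integration gives

$$\mathbb E\mu(E)\le C\sqrt{\eta/n}+Cn^{-2/3}.$$

Now fix $\eta$ small. Markov's inequality gives $\mu(E)<n^{-1/2}/16$ with probability at least $3/4$. Together with (14), this shows that $\hat\theta_n\in[\eta,\pi/2-\eta]$ with probability at least $3/4-o(1)$.

*Step 3: the other angles fill part of the notch.* Let $v=(2-t,2-t)$. Take four discs of radius $\zeta t$, centred at distance $t/2$ from $v$ in the directions $-\eta/2$, $\pi/2+\eta/2$, $\pi$ and $3\pi/2$. Let $U_0=B(v+(2\zeta t,2\zeta t),\zeta t)$.

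For a small constant $\zeta$, the four discs lie in $S_n$ and $U_0$ lies in the notch. Moreover, for all $z\in U_0$ and $\theta\in[\eta,\pi/2-\eta]$, each θ-quadrant at $z$ contains one of the four discs. By (2), a θ-hull either misses one of them or contains $U_0$. Hence $D_{S_n}(\theta)\ge\pi\zeta^2t^2$.

The sample meets all four discs with probability tending to one. Its θ-hull then contains the centre of $U_0$, which is at distance $2\zeta t$ from $S_n$. This proves both lower bounds.

*Step 4: the upper bound.* Let $S\in\mathcal S$ and $T=\mathbb B_{\hat\theta_n}(\mathcal X_n)$. By (1) and Lemma 1(a), $\mu(T)\le\mu(S)$. Using (2),

$$D_S(\hat\theta_n)\le\mu(S\triangle T)\le2\mu(S\setminus T)\le2\mu(S\cap G(\mathcal X_n)).$$

Lemma 1(c) completes the proof. ∎

**Remark 3.** The sets $S_n$ have no thin parts: $\mu(S_n\cap B(x,r))\ge cr^2$ for all $x\in S_n$ and $r\le1$. With known axes, their hull therefore has Hausdorff error $O((\log n/n)^{1/2})$ in probability. So even on this family, the known-axes rate does not hold uniformly once the angle is chosen by (1).
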